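# A SHORT PROOF OF KUSHNER'S CONVERGENCE THEOREMS FOR STOCHASTIC FEASIBLE DIRECTION METHODS

Claude

*Autonomous unpublished manuscript*

Kushner (1974) proved, for two stochastic methods of feasible directions, that w.p. 1 every accumulation point of the iterates satisfies a necessary condition for constrained optimality. This paper proves both theorems, under their original hypotheses, by one short argument. It uses a pointwise comparison of the two optimality functions, Markov's inequality and the Borel–Cantelli lemma. The paper also verifies the descent hypotheses for Kushner's truncated Kiefer–Wolfowitz search, for a twice continuously differentiable objective which need not be convex. That verification assumes his step size conditions, with summability in expectation, and allows the decrease in the second method to depend on the threshold for active constraints. Summability w.p. 1 is shown to suffice for convergence.

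## 1. Introduction.

Let $f(\cdot),q^1(\cdot),\dots,q^s(\cdot)$ be real-valued functions on $R^r$, and consider the minimization of $f(\cdot)$ over $C=\{x: q^i(x)\le 0,\ i=1,\dots,s\}$. The constraints are known, but $f(\cdot)$ is available only through observations at points of $C$. Given the whole past, an observation at $x$ has mean $f(x)$ and variance at most $\sigma^2$. A stochastic feasible direction method proceeds in cycles. At $X_n\in C$ it selects a random direction $h_n$, and a noisy search along that direction yields $X_{n+1}\in C$.

Kushner (1974, Theorems 1 and 2) proved convergence for two such methods. They are modelled on the method of Topkis and Veinott (1967) and on Polak's (1971) form of the method of Zoutendijk (1960). The first measures the failure of optimality by a continuous function $u(\cdot)$, and its proof sums the expected decreases of $f(\cdot)$. The second uses a function $\gamma(\varepsilon,\cdot)$ which involves only the nearly active constraints and is in general discontinuous. Its proof shows that the stationary set is compact, and reduces the problem to neighborhoods of fixed points by a covering argument. It then studies the active sets and a min-max function on each neighborhood, and repeats the summation to obtain a contradiction.

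Here all of that localization is replaced by the inequality $\gamma(\varepsilon,x)\le u(x)+\varepsilon$, which can be read off from the definitions. It shows that the second method is also controlled by $u(\cdot)$, so the two theorems have a common proof. The probabilistic part of that proof is the single line (6) below.

The idea of summing the expected decreases is Kushner's. Such steps are now often delegated to the supermartingale theorem of Robbins and Siegmund (1971), which will not be needed. It is classical that $u(x)=0$ and $\gamma(0,x)=0$ both express the Fritz John condition. For a deterministic trust region method, Larson, Menickelly and Zebiane (2026, inequality (13)) similarly control a criticality measure on a subset of the constraints by the Topkis–Veinott function of all of them. No priority is claimed for the elementary comparison itself; the contribution is its use to remove the localization. Greenstein and Hallak (2026, Theorem 4.1) obtain a related result for random directions, with a nonsmooth objective, exact function values and convex $C$, by a local argument at each accumulation point.

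Section 2 gives the complete proof of both convergence theorems. Sections 3 and 4 are supplementary, and concern the one-dimensional search of Kushner's Theorem 3.

## 2. The two feasible direction methods.

Write $q^0=f$, and assume the following.

**(A1)** $f(\cdot)$ is twice continuously differentiable.

**(A2)** $q^1(\cdot),\dots,q^s(\cdot)$ are continuously differentiable. The set $C$ is compact and equals the closure of its interior.

Let $G=[-1,1]^r$ and, for $\varepsilon\ge0$, let $J_\varepsilon(x)=\{0\}\cup\{i\ge1: q^i(x)\ge-\varepsilon\}$. For $x\in C$ and $h\in G$ define

$$u_0(x,h)=\max\{\langle\nabla f(x),h\rangle;\ q^i(x)+\langle\nabla q^i(x),h\rangle,\ 1\le i\le s\},\qquad u(x)=\min_{h\in G}u_0(x,h),\tag{1}$$

$$\gamma_0(\varepsilon,x,h)=\max_{i\in J_\varepsilon(x)}\langle\nabla q^i(x),h\rangle,\qquad \gamma(\varepsilon,x)=\min_{h\in G}\gamma_0(\varepsilon,x,h).\tag{2}$$

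The choice $h=0$ shows that $u\le0$ and $\gamma\le0$.

Let $X_n\in C$ and $h_n\in G$ be random variables. Let $\mathscr B_n$ be the $\sigma$-algebra generated by $X_0,h_0,\dots,X_{n-1},h_{n-1},X_n$, and $\mathscr B_n^+$ the one generated by these and $h_n$. Below, $\delta_1,\delta_2,g$ denote positive non-decreasing functions on $(0,\infty)$, and $n_1,c_1$ denote non-increasing functions on $(0,\infty)$ with positive integer values.

Say that the search *descends with respect to* a random sequence $\{t_n\}$ if there are such functions $g,c_1$, and random variables $\beta_n$ with $E\sum|\beta_n|<\infty$, for which

$$D_n\equiv f(X_n)-E_{\mathscr B_n^+}f(X_{n+1})+\beta_n\ge0\quad\text{w.p. 1},\tag{3}$$

$$D_n\ge g(t_n)\quad\text{a.e. on }\{t_n>0,\ n\ge c_1(t_n)\}.\tag{4}$$

Kushner's conditions for the first method are:

**(A3)** $P_{\mathscr B_n}\{u_0(X_n,h_n)\le-\delta_1(-u(X_n))\}\ge\delta_2(-u(X_n))$ a.e. on $\{u(X_n)<0,\ n\ge n_1(-u(X_n))\}$.

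**(A4)** The search descends with respect to $t_n=-u_0(X_n,h_n)$.

His conditions for the second method are:

**(A5)** For every $\varepsilon>0$, $P_{\mathscr B_n}\{\gamma_0(\varepsilon,X_n,h_n)\le-\delta_1(\varepsilon)\}\ge\delta_2(\varepsilon)$ a.e. on $\{\gamma(\varepsilon,X_n)\le-\varepsilon,\ n\ge n_1(-\gamma(\varepsilon,X_n))\}$.

**(A6)** For every $\varepsilon>0$, the search descends with respect to $t_n=-\gamma_0(\varepsilon,X_n,h_n)$.

In (A6), $g$, $c_1$ and $\beta_n$ may depend on $\varepsilon$. The original wording can be read as requiring one choice for all $\varepsilon$. That is a stronger hypothesis, so the following theorem covers it too.

**THEOREM 1.** *Assume* (A1), (A2), *and either* (A3), (A4) *or* (A5), (A6). *Then, outside one null set, $u(X_n)\to0$ and every accumulation point $x$ of $\{X_n\}$ satisfies $u(x)=\gamma(0,x)=0$.*

**PROOF.** Every constraint indexed by $J_\varepsilon(x)$ has $q^i(x)+\varepsilon\ge0$. Comparing (1) and (2) term by term gives

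$$\gamma_0(\varepsilon,x,h)\le u_0(x,h)+\varepsilon,\qquad\text{hence}\qquad\gamma(\varepsilon,x)\le u(x)+\varepsilon.\tag{5}$$

Fix $\varepsilon>0$, put $\delta=\delta_1(\varepsilon)$, and take $t_n$ from (A4) or (A6), as appropriate. For $n\ge\max\{n_1(\varepsilon),c_1(\delta)\}$,

$$\delta_2(\varepsilon)\,P\{u(X_n)\le-2\varepsilon\}\ \le\ P\{t_n\ge\delta\}\ \le\ \frac{Ef(X_n)-Ef(X_{n+1})+E\beta_n}{g(\delta)}.\tag{6}$$

The first inequality follows by integrating (A3) or (A5) over $\{u(X_n)\le-2\varepsilon\}$. On that event both $u(X_n)$ and $\gamma(\varepsilon,X_n)$ are at most $-\varepsilon$, by (5). The second is Markov's inequality for $D_n$, which is non-negative by (3) and at least $g(\delta)$ on $\{t_n\ge\delta\}$ by (4).

Since $f(\cdot)$ is bounded on $C$, the right side of (6) has bounded partial sums. The Borel–Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives $u(X_n)\to0$ w.p. 1.

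Take any path on which this holds, and let $X_{n_j}\to x$. For every $h\in G$,

$$u_0(x,h)=\lim_j u_0(X_{n_j},h)\ge\lim_j u(X_{n_j})=0,$$

so $u(x)=0$. If some $h\in G$ had $\gamma_0(0,x,h)<0$, then every term of $u_0(x,\theta h)$ would be negative for small $\theta>0$, because $q^i(x)<0$ for $i\notin J_0(x)$. Hence $\gamma(0,x)=0$. □

*Remarks on the proof.* The null set is fixed before any accumulation point is considered, which is why no covering is needed. For the first method the original proof was already short, and the saving is modest. The hypotheses are integrated separately instead of being combined by successive conditioning, and the continuity of $u(\cdot)$ is not invoked. For the second method, the whole of the original proof is replaced by (5) and the last two sentences above.

Of (A1) and (A2), only the continuous differentiability of the functions and the boundedness of $f(\cdot)$ on $C$ were used.

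## 3. A one-dimensional search without convexity.

Kushner's Theorem 3 asserts (A4) and (A6) for the search described next, when $f(\cdot)$ is convex. Its proof is omitted there, with a reference to a report (Kushner (1972)) which has not been consulted for this paper. The proof below is self-contained and does not use convexity.

Let $a_{in},c_{in}$ be positive numbers, with the $c_{in}$ bounded. The $i$th cycle takes $N_i$ steps, where $N_i$ is a finite stopping time. Put

$$b_{in}=a_{in}c_{in}+a_{in}^2/c_{in}^2,\qquad T_i=\sum_{n<N_i}b_{in}.$$

The conditions on the steps are that, for some $B_1>0$,

$$\sum_{n<N_i}a_{in}\ge B_1\quad\text{w.p. 1 for every } i,\tag{7}$$

$$E\sum_iT_i<\infty.\tag{8}$$

Kushner states (8) without the expectation. The two forms agree when the $N_i$ are not random. In general (8) is stronger, and it is what his own error terms (his equation (22)) require for $E\sum|\beta_i|<\infty$. The weaker form is treated in Section 4.

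Let $\lambda_i=\inf\{\lambda\ge0:X_i+\lambda h_i\notin C\}$. If $\lambda_i=0$ or $h_i=0$, set $X_{i+1}=X_i$. Otherwise, dropping the index $i$ where possible, let $\phi(z)=f(X_i+zh_i)$, let $[z]$ be the point of $[0,\lambda]$ nearest to $z$, and set

$$Z_0=0,\qquad Z_{n+1}=Z_n-a_nDY_n,\qquad X_{i+1}=X_i+[Z_N]h_i.\tag{9}$$

*The estimate $DY_n$.* If $c_n\le\lambda$, then $DY_n$ is the difference quotient of two observations of $\phi(\cdot)$. They are taken at the ends of the first of the following intervals which lies in $[0,\lambda]$, where $y=[Z_n]$:

$$[y,y+c_n],\qquad[y-c_n,y],\qquad[\lambda-c_n,\lambda].$$

If $c_n>\lambda$, then $DY_n$ is the average of $\lceil c_n/\lambda\rceil^2$ such quotients over $[0,\lambda]$. In either case the interval contains $[Z_n]$ and has length at most $c_n$, and the conditional variance of $DY_n$ is at most $2\sigma^2/c_n^2$.

Let $E_n$ denote expectation given the whole past up to the calculation of $Z_n$, including $X_i$ and $h_i$. The letter $k$ denotes constants, not always the same, which do not depend on $i$, $n$ or $\omega$. By (A1) and (A2), a single constant $K>0$ bounds $|\phi'|$ and $|\phi''|$ on $[0,\lambda]$ in all cycles. Thus $p(z)=\phi'([z])$ is bounded by $K$ and has Lipschitz constant $K$ on the whole line. The mean value theorem gives

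$$|E_nDY_n-p(Z_n)|\le Kc_n,\qquad E_n(DY_n)^2\le K^2+2\sigma^2/c_n^2\le k/c_n^2.\tag{10}$$

The following estimate is of the Lyapunov type familiar in stochastic approximation since Blum (1954).

**LEMMA.** *Let $v:R\to[0,L]$ be known at the start of the search, vanish on $(-\infty,0]$, and have Lipschitz constant $L$. Let $\{W_n\}$ be adapted, with $W_0=0$ and, on $\{n<N\}$,*

$$W_{n+1}=W_n-a_n\xi_n,\qquad v(W_n)E_n\xi_n\ge-Lc_n,\qquad E_n\xi_n^2\le L/c_n^2.$$

*Then, for each stopping time $M\le N$, the function $V(w)=\int_0^wv$ satisfies*

$$E_0V(W_M)\le(L+L^2)\,E_0\sum_{n<M}b_n.$$

**PROOF.** Taylor's formula gives $V(W_{n+1})-V(W_n)\le-a_nv(W_n)\xi_n+La_n^2\xi_n^2/2$. The conditional mean of the right side is at most $(L+L^2)b_n$. Sum over $n<\min(M,m)$ and apply $E_0$. Since $V\ge0$, Fatou's lemma allows $m\to\infty$. □

**THEOREM 2.** *Assume* (A1), (A2), (7) *and* (8). *Then the search* (9) *satisfies* (A4) *and* (A6), *with $g(\cdot)$ in* (A6) *depending on $\varepsilon$.*

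**PROOF.** Put

$$B=\min(B_1,1/K),\qquad d_i=\max\{-\langle\nabla f(X_i),h_i\rangle,0\},\qquad\Gamma_i=\tfrac12d_i\min(\lambda_i,Bd_i/4).$$

We first show that

$$E_0f(X_{i+1})-f(X_i)\le-\Gamma_i+kE_0T_i.\tag{11}$$

This is trivial if $\lambda_i=0$ or $h_i=0$. Otherwise write $p_0=p(0)$ and $\rho=B|p_0|/4$. Let $e=1$ if $p_0\ge0$, and $e=-1$ if $p_0<0$. Since $2\rho\le|p_0|/(2K)$,

$$e\,p(z)\ge|p_0|/2\qquad\text{for }|z|\le2\rho.\tag{12}$$

The lemma will be applied twice.

*The search climbs little.* Let $v(z)=(\min\{p(z),2Kz\})^+$ and $V(z)=\int_0^zv$. Since $vp\ge0$, (10) shows that the lemma applies to $v(\cdot)$ and $\{Z_n\}$. Thus $E_0V(Z_N)\le kE_0T$. Also

$$p(z)-v(z)\le(p(z)-2Kz)^+\le(p_0-Kz)^+\qquad\text{for }z\ge0.\tag{13}$$

*The search moves to the downhill side.* Let

$$\tau_n=\min\Big(\sum_{j<n}a_j,\,B\Big),\qquad W_n=eZ_n+\tfrac12|p_0|\tau_n,\qquad\tilde v(w)=(\min\{w,\rho-w\})^+,$$

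and let $\tilde V(w)=\int_0^w\tilde v$. For this sequence $\xi_n=eDY_n-\theta_n|p_0|/2$, where $\theta_n=(\tau_{n+1}-\tau_n)/a_n\in[0,1]$. By (10), $E_n\xi_n^2\le k/c_n^2$. If $\tilde v(W_n)>0$, then $0<W_n<\rho$, so $|Z_n|\le2\rho$, and (10) and (12) give $E_n\xi_n\ge-Kc_n$. The lemma yields $E_0\tilde V(W_N)\le kE_0T$.

By (7), $W_N=eZ_N+2\rho$. On the event $A=\{eZ_N\ge-\rho\}$ we therefore have $\tilde V(W_N)=\rho^2/4$, so that

$$p_0^2I_A\le k\tilde V(W_N).\tag{14}$$

*The change in $f(\cdot)$.* Let $y=[Z_N]$. Then $V(y)\le V(Z_N)$, and so

$$f(X_{i+1})-f(X_i)=\int_0^yp\ \le\ V(Z_N)+\int_0^y(p-v).$$

Suppose $p_0\ge0$. Then $\Gamma_i=0$, and $y=0$ off $A$. By (13), the last integral is at most $p_0^2I_A/(2K)$.

Suppose $p_0<0$. The last integrand is non-positive by (13), and is at most $-|p_0|/2$ on $[0,\rho]$ by (12). Off $A$ we have $y\ge\min(\lambda,\rho)$. The integral is therefore at most $-\Gamma_i(1-I_A)\le-\Gamma_i+Bp_0^2I_A/8$.

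In both cases, (14) gives

$$f(X_{i+1})-f(X_i)+\Gamma_i\le V(Z_N)+k\tilde V(W_N),\tag{15}$$

and (11) follows.

*The length of the segment.* For $\eta>0$, let $\ell(\eta)$ be the largest $\ell\le1$ such that

$$|q^j(x+zh)-q^j(x)|\le\eta,\qquad|\langle\nabla q^j(x+zh)-\nabla q^j(x),h\rangle|\le\eta$$

for all $x\in C$, $h\in G$, $z\in[0,\ell]$ and $j\ge1$. The function $\ell(\cdot)$ is non-decreasing, and it is positive by uniform continuity.

If $\gamma_0(\eta,X_i,h_i)\le-\eta$, then $\lambda_i\ge\ell(\eta)$. Indeed, for $0\le z\le\ell(\eta)$, the constraints indexed by $J_\eta(X_i)$ do not increase along $X_i+zh_i$, and the others remain negative.

Now let $t_i>0$. The condition $\gamma_0(\eta,X_i,h_i)\le-\eta$ holds with $\eta=\eta(t_i)$, where $\eta(t)=t/2$ in the case of (A4), by (5), and $\eta(t)=\min(\varepsilon,t)$ in the case of (A6). Since also $d_i\ge t_i$,

$$\Gamma_i\ge g(t_i),\qquad\text{where }g(t)=\tfrac12t\min\{\ell(\eta(t)),Bt/4\}.\tag{16}$$

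Conditioning (11) on $\mathscr B_i^+$ gives (3) and (4), with $c_1\equiv1$ and $\beta_i=kE_{\mathscr B_i^+}T_i$. By (8), $E\sum\beta_i<\infty$. □

## 4. Extensions.

If $\sum T_i$ is only finite w.p. 1, the $\beta_i$ just constructed need not have an integrable sum, and (A4) and (A6) are not claimed. The algorithms still converge.

**THEOREM 3.** *Assume* (A1), (A2), (7), *and either* (A3) *or* (A5). *If the search is* (9) *and $\sum T_i<\infty$ w.p.* 1, *then the conclusions of Theorem* 1 *hold.*

**PROOF.** Inequalities (15) and (16) did not use (8). In a given cycle, let $M$ be the smaller of $N$ and the non-random index $\sup\{m:\sum_{n<m}b_n\le1\}$. Then $M=N$ on $\{T\le1\}$, and $\sum_{n<M}b_n\le\min(T,1)$. The left side of (15) is bounded by a constant, so it is at most $V(Z_M)+k\tilde V(W_M)+kI_{\{T>1\}}$. By the lemma, (11) holds with $\min(T_i,1)$ in place of $T_i$.

For $Q>0$, let $\nu=\inf\{i:T_0+\dots+T_{i-1}>Q\}$. The event $\{i<\nu\}$ is known at the start of cycle $i$, so summation gives

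$$E\sum_{i<\nu}\Gamma_i\le\max_Cf-\min_Cf+k(Q+1).$$

Since $P\{\nu=\infty\}\to1$ as $Q\to\infty$, we have $\sum\Gamma_i<\infty$ w.p. 1. Fix $\varepsilon>0$. By (16), the events $F_i=\{t_i\ge\delta_1(\varepsilon)\}$ occur only finitely often w.p. 1.

We use Lévy's conditional Borel–Cantelli lemma (Williams (1991), Section 12.15). It states that, for increasing $\sigma$-algebras $\mathscr B_i$ and events $F_i\in\mathscr B_{i+1}$, the series $\sum I_{F_i}$ and $\sum P_{\mathscr B_i}(F_i)$ converge or diverge together w.p. 1. As in (6), $P_{\mathscr B_i}(F_i)\ge\delta_2(\varepsilon)$ on $\{u(X_i)\le-2\varepsilon\}$ for $i\ge n_1(\varepsilon)$. Hence $u(X_i)\le-2\varepsilon$ only finitely often, and $u(X_i)\to0$ w.p. 1. The last paragraph of the proof of Theorem 1 now applies. □

The dependence on $\varepsilon$ in Theorem 2 cannot be removed, even for a linear program and whatever search is used.

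**EXAMPLE.** Let $f(x)=x^1+x^2$, with constraints $-x^1\le0$, $-x^2\le0$ and $x^1+x^2-1\le0$. Let $X_0\ne0$, and let $h_n$ be uniform on the boundary of $G$, independently of the past. W.p. 1, $h_n$ is never parallel to $X_n$, so $X_n\neq0$ for all $n$.

If $x^1>0$, every $h\in\{-1\}\times[\frac13,\frac23]$ has $\gamma_0(0,x,h)\le-\frac13$, and symmetrically if $x^2>0$. Thus the event $\{\gamma_0(0,X_n,h_n)\le-\frac13\}$ has probability at least $\frac1{24}$ for every $n$.

Suppose (A6) held with $g$, $c_1$ and $\beta_n$ independent of $\varepsilon$. Since $J_\varepsilon(x)=J_0(x)$ for small $\varepsilon$, we would have $D_n\ge g(\frac13)$ a.e. on that event for all $n\ge c_1(\frac13)$. This contradicts $\sum ED_n<\infty$.
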